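\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand\fp[1]{{\boldsymbol{\{}}#1{\boldsymbol{\}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The chopthin algorithm can need exponentially many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chopthin is a resampling method for particle filters that bounds the ratio between the weights instead of making them equal. We show that, run at every step and with its output in the published order, it can be exponentially worse than standard resampling. For every ratio bound $\eta\ge4$ and every large number $N$ of particles, we construct a static model with four states in which chopthin, started from an independent sample, with high probability loses a state of posterior probability above $0.49$ within $10\log_2N$ steps. The likelihood ratios of the model, over any stretch of time, are bounded by a constant that does not depend on $N$. For models with a sufficiently large fixed bound of this kind, the worst-case number of particles that chopthin needs up to time $T$ is $e^{\Theta(T)}$. A polynomial number suffices for systematic resampling. It also suffices for chopthin if the offspring are listed in the order of their parents.
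\end{abstract}

\section{Introduction}

A particle filter represents a posterior distribution by a list of $N$ weighted particles, and resamples the list to keep the weights from degenerating. Multinomial, residual, stratified and systematic resampling all return equal weights. The chopthin algorithm of Gandy and Lau \cite{GL} only keeps the ratio between the weights below a bound $\eta$. It is unbiased, has linear expected effort and guarantees an effective sample size proportional to $N$. On the strength of their simulations, in which it generally beats the standard schemes, Gandy and Lau recommend running it at every step. It has since been considered in conditional sequential Monte Carlo \cite{FJLM} and used for decoding language models \cite{AAPKP}.

Chopthin selects particles by systematic sampling, which is sensitive to the order of the list. Douc, Capp\'e and Moulines \cite{DCM} showed that the variance of systematic resampling need not tend to zero when two states alternate along the list. Gerber, Chopin and Whiteley \cite{GCW} gave a sequence of inputs on which it is not consistent. In both cases the bad order is supplied by hand to a single resampling step. A filter starts from an independent sample, whose order is random, and it is suggested in \cite{DCM} that the bad case is rare.

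In this article we show that chopthin can create the bad order itself. It writes out the light particles before the heavy ones, and the weight of an offspring reveals whether its parent was split. Together these two features let it deal the list into two piles, like a pack of cards. About $\log_2N$ deals turn a sorted list into a periodic one, and one thinning step then deletes a whole state. The main difficulty is that the period has to match the thinning rate to relative accuracy $1/N$, whereas an independent sample has errors of order $N^{-1/2}$. We design the likelihoods so that these errors cancel.

The resulting model is easy for other methods. Even importance sampling without any resampling has mean squared error $O(1/N)$ at all times. As far as we know, this is the first example in which a published unbiased resampler, with an effective sample size proportional to $N$, needs exponentially many particles on such a model. It is a worst-case example, with chosen observations and very large constants.

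We also prove an upper bound, which shows that exponential growth is the worst that can happen. It identifies the cause too: the exponential factor disappears when the output keeps the order of the input.

Section \ref{sec:alg} recalls the algorithm and defines the class of models. The example is constructed in Section \ref{sec:lower}, and the upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:disc} discusses the repair and the limits of the results.

\section{The Algorithm and the Particle Filter}\label{sec:alg}

Write $\fp{x}=x-\lfloor x\rfloor$. A \emph{systematic pass} through numbers $\mu_1,\mu_2,\dots\ge0$ draws $u_0$ uniformly from $[0,1)$ and computes
\begin{equation}\label{eq:pass}
R_i=\lfloor u_{i-1}+\mu_i\rfloor,\qquad u_i=\fp{u_{i-1}+\mu_i}.
\end{equation}
Thus $R_i=\mu_i+u_{i-1}-u_i$. We call the $u_i$ the \emph{running values}.

Let $\eta\ge4$ and $b=\eta/2$. Chopthin \cite[Algorithm 1, with the function $h$ of Section 3]{GL} treats positive weights $w_1,\dots,w_N$ as follows.
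\begin{itemize}
\item[]\textbf{Find $a$:} Solve $\sum_ih_i=N$ for $a$, where
\[
h_i=\begin{cases}
w_i/a&\text{if }w_i<a\quad(\text{particle $i$ is \emph{thinned}}),\\
1&\text{if }a\le w_i<ba\quad(\text{it is \emph{idle}}),\\
w_i/(ba)&\text{if }w_i\ge ba\quad(\text{it is \emph{chopped}}).
\end{cases}
\]
Let $L$ be the thinned particles and $U$ the others, both in list order.
\item[]\textbf{Thin:} Run a pass through $L$ with $\mu_i=h_i$. Particle $i$ has $R_i$ offspring of weight $a$.
\item[]\textbf{Chop:} Let $\zeta=\sum_L(h_i-R_i)/\sum_U\fp{h_i}$, with $0/0=0$, and let $\rho_i=\zeta\fp{h_i}$. Run a fresh pass through $U$ with $\mu_i=h_i+\rho_i$. Particle $i$ has $R_i$ offspring of weight $(w_i+a\rho_i)/R_i$.
\item[]\textbf{Output:} List the offspring of $L$ in order, followed by the offspring of $U$ in order.
\end{itemize}
Our $\zeta$ is that of \cite{GL} divided by $a$. The number of particles and the total weight are conserved. Multiplying all weights by a constant only rescales the output, so we never normalise them.

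A \emph{run} is a set of particles that are consecutive among the thinned particles, or consecutive among the chopped particles. The next lemma collects what we need about one step.

\begin{lemma}\label{lem:step}
\begin{enumerate}[(i)]
\item Idle particles are unchanged, and all output weights lie in $[a,2ba]$.
\item The offspring of a chopped particle have a weight $w$ with $|w/(ba)-1|\le2/\lfloor h_i\rfloor$.
\item On a run, $|\sum R_i-\sum h_i|\le2$, and the total weight changes by at most $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:pass}, $\sum_U|\rho_i|=|\sum_L(h_i-R_i)|<1$. The number $(1+\zeta)\sum_U\fp{h_i}$ is an integer greater than $-1$. Hence $\zeta\ge-1$ and $\mu_i\ge\lfloor h_i\rfloor$ on $U$. An idle particle has $\rho_i=0$ and $\mu_i=1$, so it is unchanged and does not alter the running value. Part (iii) now follows by telescoping.

The offspring of a chopped particle have weight $a(bh_i+\rho_i)/R_i$. We have $R_i\le h_i+\rho_i+1\le bh_i+\rho_i$. With $m=\max(h_i,\mu_i)$ we also have $R_i\ge\lfloor m\rfloor\ge m/2$ and $bh_i+\rho_i\le bm$. This gives (i). Part (ii) follows from $|h_i+\rho_i/b-R_i|\le2$ and $R_i\ge\lfloor h_i\rfloor$.
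\end{proof}

A \emph{model} consists of a Markov chain $(X_t)$ with initial law $\pi_0$, and positive likelihood functions $G_t$. Put
\[
Q_{s,t}f(x)=\E\Big[f(X_t)\prod_{l=s+1}^tG_l(X_l)\Bigm|X_s=x\Big],\qquad
\pi_t(f)=\frac{\pi_0(Q_{0,t}f)}{\pi_0(Q_{0,t}1)}.
\]
We call the model \emph{$K$-regular} if
\[
G_t(x)\le KG_t(y)\quad\text{and}\quad Q_{s,t}1(x)\le KQ_{s,t}1(y)\qquad\text{for all }x,y\text{ and }s\le t.
\]
Conditions of this type are standard in the analysis of particle filters \cite{DM}. The model is \emph{static} if $X_t=X_0$ for all $t$.

The particle filter starts with $N$ independent draws from $\pi_0$, each of weight 1. At every time $t\ge1$ it moves the particles independently according to the chain, multiplies their weights by $G_t$, and resamples. Only resampling affects the order of the list. We write $\pi^N_t$ for the normalised weighted empirical distribution after resampling.

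\section{Loss of a State in Logarithmic Time}\label{sec:lower}

The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Let $\eta\ge4$ and $\varepsilon>0$. There are constants $K$, $N_0$ and an integer $r$ with the following property. For every $N\ge N_0$ there are a $K$-regular static model on four states $A,B,H_2,H_3$ and a time $T\le10\log_2N$ such that
\[
\pi_T(A)=\pi_T(B)>0.49,
\]
while the filter that uses chopthin at every step satisfies
\[
\mathbb{P}\big(\pi_T^N(A)=0\text{ or }\pi_T^N(B)=0\big)\ge1-\varepsilon .
\]
One and the same model serves for all of $N,2^rN,2^{2r}N,\dots$.
\end{theorem}

Since the model is static, the lost state never returns.

\subsection{Illustration of the Mechanism}

The idea is easiest to see when the initial counts are exact.

\begin{example}\label{ex:exact}
Let $\eta=4$, $n=2^k$ and $N=2n$. Start with $n/2$ particles in state $A$ followed by $n/2$ in state $B$, all of weight 1, and $n$ particles of weight 2 in a third state $H$. Let $G_t(A)=G_t(B)=1$ throughout.

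First take $G_t(H)=1/12$. Then $a=1/3$, the $H$-particles have $h_i=1/2$, and the others have $h_i=3/2$. So every second particle in state $A$ or $B$ is split into two halves. Next take $G_t(H)=12$. Now $a=1$, one half of each pair survives with weight 1 and moves to the front, and the $H$-particles double. All counts and weights are back to their initial values, but the order has changed. For $n=8$, repeating the two steps gives
\[
AAAABBBB\ \to\ AABBAABB\ \to\ ABABABAB .
\]
After $k-1$ repetitions $A$ and $B$ alternate. A final step with $G_t(H)=3$ has $a=2$ and deletes either every $A$ or every $B$. For $N=1024$ this takes 17 steps.
\end{example}

The permutation in the example is an inverse perfect shuffle \cite{DGK}. It relies on the exact values $3/2$ and $1/2$, which an independent initial sample would perturb by order $N^{-1/2}$. A second auxiliary state gives enough freedom to remove this perturbation.

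\subsection{The Model}

Let $\pi_0$ be uniform on the four states. We specify positive functions $m_t$, with $m_0=\pi_0$, and set $G_t=m_t/m_{t-1}$. Then $\pi_t\propto m_t$. From time 7 on, the states form three \emph{groups}: group 1 is $\{A,B\}$, group 2 is $\{H_2\}$ and group 3 is $\{H_3\}$. The mass of group 1 under $m_t$ is divided equally between $A$ and $B$.

A \emph{step} is specified by a target \emph{share} $p_g$ of the particles and a \emph{mode} for each group $g$. The shares sum to 1. We define the mass of the group by
\[
m_t(g)=p_g\ \ (\text{thin}),\qquad \tfrac32p_g\ \ (\text{idle}),\qquad bp_g\ \ (\text{chop}),\qquad \tfrac65p_g\ \ (\text{deal}).
\]
An idle group keeps its previous share. The other groups are \emph{active}. These masses are chosen so that the threshold $a$ will be close to 1.

Let $\tau=10^{-8}$. A \emph{move} changes the shares within a set $J$ of groups, while the groups outside $J$ are idle. With $g$ the first group in $J$, it consists of three steps:
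\begin{enumerate}[(a)]
\item thin $g$ to share $\tau$, and chop the other groups of $J$, which divide the freed share equally;
\item thin each of the other groups of $J$ to share $\tau$, and chop $g$, which takes the freed share;
\item thin $g$ and chop the other groups of $J$, to reach the target shares.
\end{enumerate}

In the first six steps we treat each state as a group of its own. We make a move on $\{H_2,H_3\}$ and then one on $\{A,B\}$, both with target shares $1/4$. Their purpose is to sort the list. After that, the cycle in Table \ref{tab:cycle} is repeated forever. It has $9r+22$ steps. We call the last step of B5 the \emph{bottleneck}.

\begin{table}[tb]
\centering
\caption{One cycle: row P, then rows S1--S5 repeated $r$ times, then rows B0--B6.}\label{tab:cycle}
\medskip
\begin{tabular}{l|l|l}
&operation&target shares $(p_1,p_2,p_3)$\\\hline
P&move on $\{1,2,3\}$&$(3,17,40)/60$\\\hline
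S1&move on $\{1,2\}$&$(4,16,40)/60$\\
S2&move on $\{2,3\}$&$(4,15,41)/60$\\
S3&step (chop, thin, thin)&$(6,14,40)/60$\\
S4&step (deal, chop, thin)&$(5/60,\ 55/60-\tau,\ \tau)$\\
S5&step (thin, thin, chop)&$(3,17,40)/60$\\\hline
B0&move on $\{1,2,3\}$&$(1/2,\ 1/4,\ 1/4)$\\
B1&move on $\{2,3\}$&$(1/2,\ 9/20,\ 1/20)$\\
B2&move on $\{1,3\}$&$(1/20,\ 9/20,\ 1/2)$\\
B3&move on $\{1,2\}$&$(1/2-q,\ q,\ 1/2)$\\
B4&move on $\{1,3\}$&$(2\beta q,\ q,\ 1-q-2\beta q)$\\
B5&move on $\{1,2\}$&$(\lambda,\ c,\ 1-q-2\beta q)$\\
B6&step (chop, thin, thin)&$(58,1,1)/60$
\end{tabular}
\end{table}

The parameters in the table are $\alpha=63/440$, $\beta=7/440$ and
\begin{equation}\label{eq:par}
c=2q\Big(\alpha+\frac12-q\Big)\frac{1-q-2\beta q}{1-q},\qquad \lambda=q+2\beta q-c .
\end{equation}
We have $\lambda<0$ at $q=0.1$ and $\lambda>0.03$ at $q=0.2$. So for each $\lambda\in(0,\tau]$ we can fix a $q\in(0.1,0.2)$ that satisfies \eqref{eq:par}. Apart from $\tau$ and $\lambda$, every share in the table is then at least $\sigma=1/400$.

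We will choose $r\ge28$ and $\lambda_0\le\tau$ at the end, depending only on $\eta$ and $\varepsilon$. Given a large $N$, let $k$ be the largest integer with $2^{rk}\le\lambda_0N$, and put
\[
\lambda=2^{rk}/N\in(2^{-r}\lambda_0,\lambda_0],\qquad T=6+k(9r+22)\le10rk\le10\log_2N .
\]
Replacing $N$ by $2^rN$ does not change $\lambda$, and hence does not change the model. Every state has mass in $[\lambda/2,b]$ under every $m_t$. The model is therefore $K$-regular with $K=(2^{r+1}b/\lambda_0)^2$. Time $T$ ends the $k$th cycle, so
\[
\pi_T(A)=\pi_T(B)=\frac{29b}{58b+2}>0.49 .
\]

\subsection{Control of the Particle Counts}

Write the total weight of the particles in a state or group $g$ as $Nm_t(g)x_g$. Reweighting does not change $x_g$. Let $\mathcal E$ be the event that initially $|x_g-1|\le(24/(\varepsilon N))^{1/2}$ for all four states. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1-\varepsilon/2$.

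Lemmas \ref{lem:modes}--\ref{lem:stripes} hold on $\mathcal E$, up to time $T$, for all outcomes of the passes, once $N$ is large enough in terms of $\eta,\varepsilon,r,\lambda_0$. In this section the constants in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$, and \emph{not} on $r$ or $\lambda$.

The first lemma shows that chopthin follows the schedule.

\begin{lemma}\label{lem:modes}
At every step $a=1+o(1)$ and $x_g=1+O(N^{-1/2})$, and group $g$ ends with $(p_g+o(1))N$ particles. In S4, the halves of the particles split in S3 are thinned and form one run, and the rest of group 1 is idle. In every other case all particles of a group are treated according to its mode, and an active group consists of at most two runs.

In a step other than S4, let $J$ be the set of active groups and $n_J$ their number of particles. Then for $g\in J$,
\begin{equation}\label{eq:count}
\sum_{i\in g}h_i=n_J\,\frac{p_gx_g}{\sum_{j\in J}p_jx_j},
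\end{equation}
where $x$ is taken before resampling. The new number of particles in $g$ is within 4 of this value.
\end{lemma}
\begin{proof}
We use induction over the steps. Call a group \emph{even} if the ratio between its weights is at most $1+10^{-4}$. We also show that all groups are even at the start and end of each move.

\emph{Modes.} Suppose that the share of a group is to change by a factor $\gamma$. After reweighting, its mean weight is, up to $o(1)$, equal to $\gamma$ in mode thin, $3/2$ in mode idle and $b\gamma$ in mode chop. We check that all weights lie in the intended one of the intervals $(0,1)$, $(1,b)$, $(b,\infty)$, and stay bounded away from 1 and $b$. Once this is known, $\sum h_i=N+o(N)$ at $a=1$. Near $a=1$ the contribution of the non-idle particles is of order $N$ and proportional to $1/a$. Hence $a=1+o(1)$, and the particles are treated as intended.

An even idle group has its weights well inside $(1,2)$. A group that has just been thinned has equal weights. In a group that has just been chopped, no weight exceeds $2+o(1)$ times the mean, by Lemma \ref{lem:step}(i). If it was chopped from equal weights with $\gamma\ge\sigma/\tau$, then it is even, by Lemma \ref{lem:step}(ii).

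Consider a move. In (a) all groups are even, the thinned group has $\gamma\le\tau/\sigma$, and the chopped groups have $\gamma\ge1+\sigma/4$. In (b) the thinned groups have $\gamma\le\tau/\sigma$, and $g$ is chopped from equal weights with $\gamma\ge\sigma/\tau$. In (c) the even group $g$ has $\gamma\le1-\sigma/2$, and the others are chopped from equal weights with $\gamma\ge\sigma/\tau$. So the modes are correct. The move ends with all groups even and with equal weights in $g$.

In S3, groups 2 and 3 are even with $\gamma\le40/41$. Group 1 has had equal weights since S1, and has $\gamma=3/2$. Its particles share one value of $\rho_i$, which is $O(1/N)$. Each of them therefore gets the same adjusted weight, and is either left whole or split into two halves. After the reweighting in S4 there are $(2/60+o(1))N$ whole particles of weight $3/2+o(1)$, and $(4/60+o(1))N$ halves of weight $3/4+o(1)$. At $a=1$ they contribute $(5/60+o(1))N$ to $\sum h_i$, as required. Groups 2 and 3 enter S4 with equal weights, so their modes are correct.

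In S5 the weights in group 1 are $1/2+o(1)$ and $3/4+o(1)$. Group 2 has $\gamma<1/3$, and group 3 is chopped from equal weights with $\gamma\ge\sigma/\tau$. In B6, groups 2 and 3 are even with $\gamma<1/2$, and group 1 is chopped from equal weights with $\gamma\ge\sigma/\tau$. Both steps end with all groups even.

\emph{Runs.} In each of the first six steps one state is thinned and one is chopped, so each of the two is a run. A group that is the only one thinned becomes a contiguous block at the front of the list. A block that lies wholly in $L$ or wholly in $U$ remains a block. After six steps, therefore, each state is a block, and the list starts with $A$ and then $B$. Groups 2 and 3 remain blocks. Group 1 is one block after S1 or P or B0, and is cut into two only by S4. This proves the claims about runs.

\emph{Counts.} For a thinned or chopped group, $\sum_{i\in g}h_i=Np_gx_g/a$. These sums add up to $n_J$, which gives \eqref{eq:count}. Lemma \ref{lem:step}(iii) gives the new counts. It also shows that one step changes $x_g$ by $O(1/N)$, or by $O(1/(\lambda N))$ at a bottleneck. Over $T$ steps this adds up to $o(N^{-1/2})$. Finally, the errors in the counts do not accumulate. Steps without idle particles occur at least every 16 steps, and in such a step $n_J=N$, so that \eqref{eq:count} does not involve the previous counts.
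\end{proof}

The shares in Table \ref{tab:cycle} were chosen for the next lemma. It shows that the two quantities that matter do not feel the sampling error to first order.

\begin{lemma}\label{lem:cancel}
\begin{enumerate}[(i)]
\item In S3, the particles of group 1 have $h_i=3/2+O(1/N)$.
\item At a bottleneck, the sum $\Lambda$ of the $h_i$ over group 1 satisfies $\Lambda=\lambda N+O(\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each quantity is obtained by applying \eqref{eq:count} a bounded number of times, starting from a step without idle particles. No bottleneck is completed in between, so $x$ changes by $O(1/N)$. We may thus treat $x$ as constant, at the cost of $O(1)$ in each count. Since $|x-\mathbf 1|^2=O(1/N)$, it is enough to show that the resulting functions of $x$ have zero derivative at $\mathbf 1=(1,1,1)$.

(i) The step before S1 has no idle particles and has shares $(3,17,40)/60$. After S1, and also after S2, the number of particles in group 1 is
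\[
N\,\frac{3x_1+17x_2}{3x_1+17x_2+40x_3}\cdot\frac{4x_1}{4x_1+16x_2}+O(1).
\]
In S3 their $h_i$ are equal and sum to $6Nx_1/(6x_1+14x_2+40x_3)$. Hence $h_i=\frac32\phi(x)+O(1/N)$, where
\[
\phi(x)=\frac{(3x_1+17x_2+40x_3)(4x_1+16x_2)}{(6x_1+14x_2+40x_3)(3x_1+17x_2)} .
\]
We have $\phi(\mathbf 1)=1$ and $\nabla\log\phi(\mathbf 1)=(-3,3,0)/60+(1,-1,0)/20=0$.

(ii) Let $\nu_g(x)$ be the fraction of the particles in group $g$, as given by \eqref{eq:count} without rounding. Let $d\nu_g$ be its differential at $\mathbf 1$. A move on $\{g,j\}$, with group $l$ idle, ends with $\nu_g=(1-\nu_l)p_gx_g/(p_gx_g+p_jx_j)$. Therefore
\[
d\nu_g=\frac{p_g}{p_g+p_j}\big(-d\nu_l+p_j(dx_g-dx_j)\big).
\]
With $y=dx_2-dx_1$ and $z=dx_3-dx_1$ we find, row by row,
\begin{align*}
\text{B0:}\quad d\nu_1&=-(y+z)/8,\\
\text{B1:}\quad d\nu_2&=\tfrac9{10}\big((y+z)/8+(y-z)/20\big)=(63y+27z)/400,\\
\text{B2:}\quad d\nu_3&=\tfrac{10}{11}\big(-(63y+27z)/400+z/20\big)=-\alpha y-\beta z,\\
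\text{B3:}\quad d\nu_2&=2q\big((\alpha+\tfrac12-q)y+\beta z\big),\\
\text{B4:}\quad d\nu_3&=\tfrac{1-q-2\beta q}{1-q}\big(-d\nu_2+2\beta qz\big)=-cy,\\
\text{B5:}\quad d\nu_1&=\tfrac{\lambda}{\lambda+c}(cy-cy)=0 .
\end{align*}
By \eqref{eq:count}, $\Lambda=\lambda N\Psi(x)+O(\lambda)$, where
\[
\Psi(x)=\frac{\nu_1(x)}{\lambda}=\frac{(1-\nu_3(x))\,x_1}{\lambda x_1+cx_2}.
\]
We have $\Psi(\mathbf 1)=1$ and $\nabla\Psi(\mathbf 1)=0$. As $c\ge\sigma$, the second derivatives of $\Psi$ near $\mathbf 1$ are bounded uniformly in $\lambda$. Thus $\Psi(x)=1+O(1/N)$.
\end{proof}

\subsection{The Order of the Particles}

Lay out the particles of group 1 on $[0,1)$ in list order, as intervals with lengths proportional to their weights. Call the layout \emph{$(j,\delta)$-striped} if the following holds for every $s$ such that $2^js$ is at distance more than $\delta$ from $\frac12\Z$: the particle covering $s$ is in state $A$ if $\fp{2^js}<1/2$, and in state $B$ otherwise.

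After the reweighting at time 7 the layout is $(0,O(N^{-1/2}))$-striped. Later reweightings do not change the layout, because they treat $A$ and $B$ alike.

\begin{lemma}\label{lem:stripes}
Suppose that the layout is $(j,\delta)$-striped before a resampling step at a time $t\ge7$. Afterwards it is
\begin{enumerate}[(i)]
\item $(j,\delta+O(2^j/(\lambda N)))$-striped if the step is a bottleneck;
\item $(j+1,\delta+O(2^j/N))$-striped if the step is S4;
\item $(j,\delta+O(2^j/N))$-striped otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
In cases (i) and (iii), group 1 lies wholly in $L$ or wholly in $U$, so its order is preserved. By Lemmas \ref{lem:step}(iii) and \ref{lem:modes}, the weight of any initial part of the group changes by at most $2a$. The total weight of the group is at least $\lambda N/2$ in case (i) and at least $\tau N/2$ in case (iii). Hence every point covered by an offspring is within $O(1/(\lambda N))$, respectively $O(1/N)$, of a point that was covered by its parent.

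For (ii), consider the preceding step S3. By Lemmas \ref{lem:cancel}(i) and \ref{lem:step}(iii), it split $i/2+O(1)$ of the first $i$ particles of group 1, for every $i$. All these particles received the same adjusted weight. So, for every $s$, the halves cover a length $s/2+O(1/N)$ of $[0,s)$, and so do the whole particles.

Step S4 thins the halves, which changes the weight of any initial part of them by at most $a$. It lists the survivors before the whole particles. All intervals have length $O(1/N)$. If a parent covered $s$ and its offspring covers $s'$, it follows that
\[
s'=\frac s2+O(1/N)\qquad\text{or}\qquad s'=\frac{1+s}2+O(1/N).
\]
In both cases $2^{j+1}s'=2^js+O(2^j/N)$ modulo 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Work on $\mathcal E$. The $l$th bottleneck takes place with $j=rl$, and at most 31 steps take place with any one value of $j$. Recall that $2^{rk}=\lambda N$. By Lemma \ref{lem:stripes}, just before the $k$th bottleneck the layout is $(rk,\delta)$-striped, where for large $N$
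\[
\delta=O\Big(N^{-1/2}+\sum_{j\le rk}\frac{2^j}N+\sum_{l<k}\frac{2^{rl}}{\lambda N}\Big)=O(\lambda+2^{-r}).
\]

At this bottleneck $L$ is exactly group 1. By \eqref{eq:pass}, the survivors are almost surely the particles that cover the points $s_i=(i-u_0)/\Lambda$ of $[0,1)$, $i=1,2,\dots$. Lemma \ref{lem:cancel}(ii) gives
\[
2^{rk}s_i=\Lambda s_i+O(\lambda)=i-u_0+O(\lambda),
\]
uniformly in $i$. All survivors are therefore in the same state, unless $u_0$ is within $O(\lambda+2^{-r})$ of $\frac12\Z$.

As $u_0$ is uniform and independent of the past, the exception has probability $O(\lambda_0+2^{-r})$. The constant does not depend on $r$ or $\lambda_0$, so we can choose these to make the probability at most $\varepsilon/2$. We then choose $N_0$. Together with $\mathbb P(\mathcal E)\ge1-\varepsilon/2$ this proves the theorem.
\end{proof}

\section{Upper Bounds on the Error}\label{sec:upper}

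We now show that the number of particles needed is at most exponential. Let \emph{ordered chopthin} be chopthin with the offspring listed in the order of their parents. Systematic resampling is understood in its usual form: one pass through the whole list with $\mu_i=h_i=w_i/a$, where $a$ is the mean weight, with offspring of weight $a$ listed in the order of their parents. For this scheme we let $L$ be the whole list.

\begin{theorem}\label{thm:upper}
Consider a $K$-regular model on any state space, with resampling at every step. For $N\ge2$, $T\ge1$ and measurable $f$ with $|f|\le1$,
\[
\E\big(\pi^N_T(f)-\pi_T(f)\big)^2\le C\,T^6\,\frac{\log N}N\times
\begin{cases}8^T&\text{for chopthin},\\1&\text{for ordered chopthin and systematic resampling},\end{cases}
\]
where $C$ depends only on $K$ and $\eta$.
\end{theorem}

The proof rests on the next lemma. A pass can be run backwards as well as forwards, so its error is close to a difference of a forward and a backward martingale, in the spirit of Lyons and Zheng \cite{LZ}. The threshold depends on all particles, and we deal with this by the usual symmetrisation and counting argument of empirical process theory. We use the following form of Warren's theorem \cite[Corollary 2.1]{GJ}: $m\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$.

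\begin{lemma}\label{lem:key}
Let $\xi_1,\dots,\xi_N$ be the particles just before resampling at time $t$, let $|f|\le1$, and let $D=\sum_{i\in L}(R_i-h_i)f(\xi_i)$. Put $S=2^t$ for chopthin and $S=1$ for the other two schemes. Then, with an absolute constant,
\[
\E D^2=O(t^4S^3N\log N).
\]
\end{lemma}
\begin{proof}
Extend each pass to the whole list by leaving its running value unchanged at the particles that it skips. Then $D=\sum_{i=1}^N(u_{i-1}-u_i)f(\xi_i)$, with the running values of the pass through $L$.

\emph{Decomposition.} Let $f_s(x)=\E[f(X_t)\mid X_s=x]$. For the $j$th particle before resampling at time $s$, let $d_s(j)$ be its value of $f_s$ minus the conditional mean of this value given the past. Here the past is everything up to the resampling at time $s-1$, and is trivial for $s=1$. For $s\ge2$ the conditional mean is the value of $f_{s-1}$ at the parent. Hence $f(\xi_i)$ equals $\E f(X_t)$ plus the sum over $s=1,\dots,t$ of $d_s$ at the time-$s$ ancestor of $i$. The constant contributes at most 1 to $|D|$.

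Fix $s$, and call the $N$ particles at time $s$ \emph{roots}. The \emph{route} of a particle at a time $l\in[s,t]$ is the word in $\{L,U\}^{l-s}$ that records where its ancestors lay at times $s,\dots,l-1$. Under chopthin, the list at time $l$ is a concatenation of at most $S$ \emph{segments}, one for each route, and each segment is sorted by root. Under the other two schemes the whole list is sorted by root, and we regard it as one segment.

For a given segment at time $t$, let $v(j)$ be the running value at the place that separates the descendants of roots $1,\dots,j$ from those of the later roots. By telescoping, the contribution of this $s$ and this segment to $D$ is
\begin{equation}\label{eq:two}
\sum_jd_s(j)v(j-1)-\sum_jd_s(j)v(j).
\end{equation}
There are at most $2tS$ such sums in all. It suffices to show that each has second moment $O(t^2SN\log N)$.

\emph{Symmetrisation.} Condition on the past. For root $j$, generate in advance an $N$-ary tree $\omega_j$ holding its state and the states of all its possible descendants up to time $t$. The $i$th offspring of a particle uses the $i$th child of its node. These trees are independent. Let $\omega'_j$ be independent copies that the filter does not use.

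By Jensen's inequality, the second moments do not decrease if we replace $d_s(j)$ by the difference between the values of $f_s$ at the roots of $\omega_j$ and $\omega_j'$. Now condition also on the unordered pairs $\{\omega_j,\omega'_j\}$. Independent fair signs $\epsilon_j$ decide which tree of each pair is used. The differences become $\epsilon_j\Delta_j$, with fixed $|\Delta_j|\le2$.

\emph{A short record of the filter.} A \emph{candidate} is a node of one of the $2N$ trees together with a history. The history gives, for each proper ancestor of the node, whether it was thinned, idle or chopped, the integer part of its $h$, and its number of offspring. There are $N^{O(t)}$ candidates.

The weight of a candidate is a polynomial of degree $O(t)$ in the at most $2t$ values of $a$ and $\zeta$ at times $s,\dots,t$. Indeed, apart from multiplication by fixed likelihoods, one step turns a weight $w$ into
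\[
a,\qquad w\qquad\text{or}\qquad\big(w+\zeta w/b-a\zeta\lfloor h\rfloor\big)/R .
\]
Given also the candidate's own case and integer part, $ah$ and $a\mu$ are polynomials of the same kind.

Let the \emph{record} $Z$ consist of the following.
\begin{enumerate}[(1)]
\item For every candidate: whether it would be thinned, idle or chopped, its $\lfloor h\rfloor$, and its $\mu$ rounded down to a multiple of $N^{-4}$. Values outside $[0,N+1]$ do not occur for actual particles and are only marked as out of range.
\item The running values of the passes at both ends of every segment at times $s,\dots,t$, rounded in the same way.
\end{enumerate}
Part (1) is determined by the signs of $N^{O(t)}$ polynomials of degree $O(t)$ in $2t$ variables. By Warren's theorem it takes $N^{O(t^2)}$ values. Part (2) takes $N^{O(tS)}$ values. So $Z$ ranges over a fixed set $\mathcal Z$ with $\log|\mathcal Z|=O(t^2S\log N)$.

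\emph{Replay.} Each running value is uniform on $[0,1)$ given the inputs of its pass. Outside an event of probability $O(tN^{-2})$, no running value at times $s,\dots,t$ is within $3N^{-3}$ of an integer. That event contributes $O(t)$ to the second moments. Suppose that it does not occur.

From $Z$ and $\epsilon_1,\dots,\epsilon_{j-1}$ we can reconstruct the descendants of roots $1,\dots,j-1$, with their histories and order, one generation at a time. In each generation they form an initial part of every segment. The record gives their rounded $\mu$ and the rounded running values at the start of the segment. Applying \eqref{eq:pass} accumulates an error of at most $(N+1)N^{-4}\le2N^{-3}$, so all offspring numbers come out exactly. These determine the next generation. Hence $v(j-1)$ is within $2N^{-3}$ of a function $\psi_j(Z,\epsilon_1,\dots,\epsilon_{j-1})$ with values in $[0,1]$. We set $\psi_j=0$ at arguments for which the reconstruction is not defined.

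Recursion \eqref{eq:pass} can be inverted: $u_{i-1}=\fp{u_i-\mu_i}$ and $R_i=-\lfloor u_i-\mu_i\rfloor$. Starting from the far ends of the segments, the same argument shows that $v(j)$ is within $2N^{-3}$ of a $[0,1]$-valued function of $Z$ and $\epsilon_{j+1},\dots,\epsilon_N$.

For each fixed $z\in\mathcal Z$, the sum $\sum_j\epsilon_j\Delta_j\psi_j(z,\epsilon_1,\dots,\epsilon_{j-1})$ is a sum of martingale differences bounded by 2. By Azuma's inequality and a union bound, the maximum over $z$ of its square has expectation $O(N\log(2|\mathcal Z|))$. This bounds the first sum in \eqref{eq:two}. Reading the indices backwards bounds the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take a fixed function bounded by 1. By Lemma \ref{lem:step}(i), $a$ is at most the mean weight. Resampling therefore changes the weighted average of the function by at most $(|D|+1)/N$. The initial sampling and each move of the particles cause an error of mean square at most $\eta/N$, because the normalised weights are at most $\eta/N$.

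We combine these errors by the standard telescoping argument \cite{DM}. At each stage of the filter, consider the value that the exact recursion would give for $f$ at time $T$ if it were started from the current particles. This value begins at $\pi_T(f)$, ends at $\pi^N_T(f)$, and changes $2T+1$ times. Each change has the form $\nu(g')/\nu(g)-\nu'(g')/\nu'(g)$. Here $\nu-\nu'$ is one of the local errors above, $g$ and $g'$ are deterministic, $|g'|\le g$, and $g$ is proportional to $Q_{s,T}1$ or to $G_sQ_{s,T}1$. By regularity we can scale so that $K^{-2}\le g\le1$. The absolute value of the change is then at most
\[
K^2\big(|(\nu-\nu')(g')|+|(\nu-\nu')(g)|\big).
\]
Lemma \ref{lem:key} and Minkowski's inequality complete the proof.
\end{proof}

For multinomial, residual and stratified resampling the local error has variance at most $1/N$ \cite{DCM}, and the same telescoping gives $O(T^2/N)$. On the model of Theorem \ref{thm:lower}, at the time when chopthin has lost a state, all four standard schemes thus have mean squared error $O((\log N)^7/N)$.

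Let $N^*(T)$ be the smallest number such that all $N\ge N^*(T)$ give mean squared error at most $1/10$, for all $K$-regular models, all $|f|\le1$ and all times up to $T$.

\begin{corollary}
Let $\eta\ge4$, let $K$ be sufficiently large in terms of $\eta$, and resample at every step. For all large $T$, chopthin has
\[
2^{T/10}\le N^*(T)\le9^T,
\]
whereas ordered chopthin and systematic resampling have $N^*(T)=O(T^6\log T)$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $\varepsilon=0.1$ and $N=\lfloor2^{T/10}\rfloor$. One of the two states is lost with probability at least $0.45$. Its indicator has mean squared error at least $0.45\cdot0.49^2>1/10$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Why not keep the order of the parents?}

We see no reason not to. On any given input, ordered chopthin produces the same offspring numbers and weights as chopthin. It is therefore unbiased, returns $N$ particles, conserves the total weight and respects the ratio bound, which are the four requirements in \cite{GL}. It needs only one more sweep through the list.

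The two versions nevertheless have polynomial and exponential worst-case cost. So these requirements, and the bound on the effective sample size that they imply, do not guarantee polynomial cost. Nor can any other criterion that looks at one step and ignores the order of the output.

\subsection{What does the example not show?}

Theorem \ref{thm:lower} does not contradict the simulations in \cite{GL}. Our $G_t$ are, up to scaling, the likelihoods of a sequence of binary observations. That sequence is chosen, however, and is not a typical draw from the model. The hidden state is static, as in parameter estimation, and we make no lower-bound claim for rapidly mixing chains. We also do not treat chopthin triggered by the effective sample size.

We have not tried to keep $K$ and $N_0$ small, and the values from the proof are far outside the practical range. Example \ref{ex:exact} has a practical size, but starts from a prepared list.

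\section{Summary}

We have shown that chopthin, run at every step with its published output order, can arrange an independent sample into a periodic list and then delete a state that carries almost half of the posterior mass. On a regular static model with four states this takes $O(\log N)$ steps. Over $K$-regular models with $K$ large, the number of particles that it needs up to time $T$ is $e^{\Theta(T)}$. Listing the offspring in the order of their parents makes this number polynomial.

The base of the exponential lies between $2^{1/10}$ and 8, and we have not determined it. Another question is whether the published order can cause a similar loss when the hidden chain mixes quickly, or when the observations are drawn from the model.

\end{document}
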